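# The Price of Self-Interest in Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well fully rational agents can track a common target over a network when every message costs its sender $c$. The target drifts by $\mu$ per step. Agents discount the future by $\delta$, and they may withhold or falsify messages and use any estimator. We first show that in every Nash equilibrium an agent spends at most $O(\mu^2/(1-\delta))$ per step on communication. Consequently, no protocol yields an asymptotic gain from cooperation when the target is fixed. We then construct a perfect Bayesian equilibrium that uses no payments and no monitor, only random seeds distributed in advance. For sufficiently patient agents on any connected graph, it is optimal among all equilibria, up to network-independent constants and an additive $O(N\mu^2)$, where $N$ is the number of agents. Self-interest adds one term, $(1-\delta)c\Delta$, to the cost attainable by obedient agents, where $\Delta$ is the maximum degree of a spanning forest. For a fixed network and discount factor, centralized performance is attainable in equilibrium if and only if $c=o(\mu)$. Protocols driven only by records of past sharing require $c=O(\mu^2)$.

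## I. Introduction

Obedient agents that exchange information with their neighbors can match a centralized estimator in the slow-adaptation regime [2]. Yu, van der Schaar, and Sayed [1] asked what remains of this gain when each agent pays for its own transmissions. They identified the main difficulty: the benefit of a message depends on the state of the estimation task, and it falls as the network learns. Their reputation protocol induces sharing among boundedly rational agents, who plan as if their estimates would never change. It leaves open what can be sustained among agents who foresee that information loses value.

One line of work assumes full rationality but a fixed stage game. Examples are the rating protocols of [3] and the repeated data exchange of [4]. A second line allows the value of information to evolve, for two agents. The work [5] finds regions of beliefs in which trigger strategies sustain sharing about a finite Markov chain. The work [6] proves a folk theorem for two players who trade fixed private information, and explains why nobody is willing to disclose last. We know of no earlier result that identifies the best estimation performance over all equilibria of an adaptive network.

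In this article, we show that the smallest excess over the centralized cost that an equilibrium can guarantee to every agent is of order

$$
\Phi(c,\delta)\triangleq\min_F\left\{\frac{\mu}{\sqrt{n_F}}\,\mathbf 1\{n_F<N\}+\mu\sqrt{c\Delta_F}+(1-\delta)\,c\Delta_F\right\}. \tag{1}
$$

Here $F$ ranges over the spanning forests of the network, including the one without edges. The number $n_F$ is the size of its smallest tree, and $\Delta_F$ is its maximum degree. The optimum for obedient agents is of order $\Phi(c,1)$, so the last term in (1) is the price of self-interest. The lower bound covers all strategies, including those that convey information through silence or timing.

Our protocol borrows three ideas. Hiding which round is the last one comes from rational secret sharing [7], [8]. Delivering encrypted content before exchanging keys appears in [9], and contagious punishment in [10]. The lower bound uses a spanning-tree theorem from [11], [12].

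**Notation:** Regressors are row vectors and all other vectors are columns. Matrices are compared in the semidefinite order. The symbol $C$ denotes a constant that depends only on the parameters $M$ and $\beta$ below and may change from line to line.

## II. System Model

### A. Data Model

Consider a connected graph $G$ with $N\ge2$ agents. At each time $i\ge1$, agent $k$ observes a sample $\{d_k(i),u_{k,i}\}$ related to a target in $\mathbb R^M$ by

$$
d_k(i)=u_{k,i}w_i^o+v_k(i),\qquad w_i^o=w_{i-1}^o+q_i .
$$

**Assumption 1 (Data).** We have $v_k(i)\sim\mathcal N(0,1)$, $q_i\sim\mathcal N(0,\mu^2I)$, and $w_0^o\sim\mathcal N(0,\sigma_0^2I)$ with $\sigma_0>0$. The regressors of each agent are identically distributed over time, with $\|u_{k,i}\|\le1$ and $R_{u,k}\triangleq\mathbb E\,u_{k,i}^{\mathsf T}u_{k,i}\ge\beta I$ for some $\beta>0$. All these variables are mutually independent. ∎

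Unequal noise powers are absorbed by rescaling. Outside Secs. III-A and III-B, we take $0<\mu\le1/(4\sqrt N)$ and $\sigma_0^2=\mu$.

For a set of agents $\mathcal D$, let $w_i^{\mathcal D}$ be the conditional mean of $w_i^o$ given their samples up to time $i$. We write $w_i^{\rm cen}$ when $\mathcal D$ is the whole network.

**Lemma 1 (Accuracy of a group).** For every nonempty $\mathcal D$,

$$
\mathbb E\|w_i^o-w_i^{\mathcal D}\|^2\ge\frac{M\mu}{4\sqrt{|\mathcal D|}},\qquad
\limsup_{i\to\infty}\mathbb E\|w_i^o-w_i^{\mathcal D}\|^2\le\frac{4M\mu}{\beta\sqrt{|\mathcal D|}} .
$$

Moreover, each agent can compute from its own samples before time $i$ a vector $\psi_{i-1}$ with $\mathbb E\|w_i^o-\psi_{i-1}\|^4\le C\mu^2$.

*Proof:* See Appendix A. ∎

### B. Communication Cost and Strategies

Before time 1, each agent receives a private *seed*. The seeds may be correlated with each other, but they are independent of the target and the data.

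At time $i$, each agent observes its sample and may send one message to each neighbor. Messages are sent simultaneously and have unrestricted content. The agent then reads its incoming messages and privately selects an estimate $w_{k,i}$. It observes nothing else. The random pairing of [1] is treated in Sec. V-C.

Let $a_k(i)$ be the number of messages that agent $k$ sends at time $i$. The agent minimizes

$$
J_k\triangleq\sum_{i\ge1}\delta^i\,\mathbb E\big[\|w_i^o-w_{k,i}\|^2+c\,a_k(i)\big],\qquad c>0,\quad 0<\delta<1 .
$$

A *protocol* consists of a law for the seeds and a measurable strategy for each agent. It is a *Nash equilibrium* if no agent can lower $J_k$ by changing its own strategy. It is a *perfect Bayesian equilibrium* (PBE) if each strategy is optimal after every private history, under beliefs that obey Bayes' rule whenever that history is consistent with the others conforming.

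### C. Excess Cost

We evaluate a protocol by the steady-state excess cost of its worst agent:

$$
\Gamma\triangleq\max_k\limsup_{H\to\infty}\frac1H\sum_{i=1}^H\mathbb E\big[\|w_{k,i}-w_i^{\rm cen}\|^2+c\,a_k(i)\big].
$$

By orthogonality, the first term is the agent's mean-square error minus the centralized one. We denote by $\Gamma^{\rm obe}$, $\Gamma^{\rm Nash}$, and $\Gamma^{\rm PBE}$ the infima of $\Gamma$ over all protocols, all Nash equilibria, and all PBEs. By Lemma 1, a fixed network attains the centralized cost to first order exactly when $\Gamma=o(\mu)$.

## III. Agent Interactions

### A. A Limit on Spending

An agent can always fall silent and keep its current estimate, which deteriorates only as fast as the target moves. This option constrains every equilibrium.

**Theorem 1 (Spending limit).** Let $\mu\ge0$. In every Nash equilibrium, for all $k$ and $H$,

$$
c\sum_{i=1}^H\mathbb E\,a_k(i)\le\frac{M\mu^2}{1-\delta}\,H+M\sigma_0^2+J_k,\qquad J_k<\infty. \tag{2}
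$$

*Proof:* The cost $J_k$ is finite because the agent could stay silent and always estimate zero. Set $w_{k,0}=0$ and

$$
e(i)=\mathbb E\|w_i^o-w_{k,i}\|^2,\qquad x(i)=e(i)+c\,\mathbb E\,a_k(i).
$$

Suppose the agent conforms through time $t$, and then stays silent and keeps $w_{k,t}$. Its expected cost at time $t+s$ is $e(t)+sM\mu^2$. This deviation is not profitable, so

$$
(1-\delta)\sum_{s\ge1}\delta^{s-1}x(t+s)\le e(t)+\frac{M\mu^2}{1-\delta}.
$$

Sum over $t=0,\dots,H-1$. The left side is at least

$$
\sum_{i=1}^H(1-\delta^i)x(i)\ge\sum_{i=1}^Hx(i)-J_k .
$$

Cancelling $e(1),\dots,e(H-1)$ gives (2). ∎

### B. Fixed Targets

The target in [1] is fixed. In that case full rationality removes the entire asymptotic gain from cooperation.

**Corollary 1 (No lasting cooperation).** Let $\mu=0$. For all $c>0$ and $\delta<1$, every Nash equilibrium sends finitely many messages almost surely, and

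$$
\liminf_{i\to\infty}\; i\,\mathbb E\|w^o-w_{k,i}\|^2\ge\operatorname{Tr}(R_{u,k}^{-1}).
$$

The right side is the error constant of agent $k$ working alone.

*Proof:* The first claim follows from (2). Given $\epsilon>0$, choose $t$ such that, with probability at least $1-\epsilon$, no message is sent after time $t$. On that event, $w_{k,i}$ agrees with a function of the seeds, all samples up to $t$, and the samples of $k$ up to $i$. Given these variables, $w^o$ is Gaussian with a covariance $P_i$, and $iP_i\to R_{u,k}^{-1}$ almost surely.

Among balls of a given radius, a Gaussian law gives the most mass to the one centered at its mean [13]. Hence, for $z\sim\mathcal N(0,I)$ and any $A>0$,

$$
i\,\mathbb E\|w^o-w_{k,i}\|^2\ge\mathbb E\min\{z^{\mathsf T}(iP_i)z,\,A\}-\epsilon A .
$$

Let $i\to\infty$, then $\epsilon\to0$, and then $A\to\infty$. ∎

### C. Limits of Record-Based Protocols

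In this subsection only, all agents may see a public signal at the start of each time instant. The signal sequence is independent of the target, the data, and the seeds. Agents may also be told who has transmitted to whom.

We call a protocol *record-based* if the current pattern of transmissions is a function of the public signals so far and the earlier patterns. The content of messages remains arbitrary. This class contains tit-for-tat, grim trigger, and pure rating schemes based on past sharing. It does not contain the data-dependent thresholds of [1], [5].

**Theorem 2 (Failure of record-based protocols).** There is a constant $C$ such that, if $c>CN\mu^2/(1-\delta)^2$, no record-based Nash equilibrium sends a message with positive probability.

*Proof:* See Appendix B. ∎

The next section sustains cooperation at much larger costs.

## IV. Lottery Protocol Design

### A. Value of Fresh Data

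For a fixed index set $\mathcal I$ of samples, let $P_i(\mathcal I)$ be the covariance of $w_i^o$ given those samples. It depends only on their regressors. Define

$$
\kappa_0\triangleq\beta^2/128,\qquad \kappa_1\triangleq\beta\kappa_0/832 .
$$

**Lemma 2 (Value of fresh data).** Let $\mathcal C\subset\mathcal D$ be sets of agents with $1\le|\mathcal C|\le|\mathcal D|/2$. For $0\le t<s$, put

$$
\varphi\triangleq\min\big\{\mu^2(s-t),\ \mu/\sqrt{|\mathcal C|}\big\}.
$$

There is an event of probability at least $\beta/2$, determined by the regressors of $\mathcal D\setminus\mathcal C$ during $(t,s]$, on which

$$
\operatorname{Tr}\big[P_i(\mathcal I)-P_i(\mathcal I')\big]\ge\kappa_1\varphi
\qquad\text{for } s\le i\le s+\kappa_0\varphi/\mu^2 .
$$

Here $\mathcal I\subset\mathcal I'$ are any sets of samples taken by $\mathcal D$ up to time $i$, such that $\mathcal I$ contains no sample of $\mathcal D\setminus\mathcal C$ later than $t$, and $\mathcal I'$ contains all samples of $\mathcal D\setminus\mathcal C$ in $(t,s]$.

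*Proof:* See Appendix A. ∎

### B. Lottery Protocol

The agents let their information grow stale for $T$ steps, so that an update becomes valuable. They then circulate encrypted data and exchange shares of the keys. A hidden coin decides whether the keys work. An agent that withholds a message therefore risks losing the update.

Fix a spanning forest $F$ and an integer $T\ge1$. Isolated agents stay silent, and every other tree operates on its own. Consider one tree, with vertex set $\mathcal D$, a chosen root, and height $h\le N-1$. In this section, "neighbor" means neighbor in this tree.

A *string* is an infinite binary sequence, and $\oplus$ denotes bitwise addition modulo 2. Tuples of strings are interleaved into single strings. Blocks of samples are identified with strings through Borel bijections.

For each round $r$, the designer independently draws a fair coin $b_r\in\{0,1\}$ and the following uniform strings:

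- a pad $x_{k,r}$ and two tags $\tau_{k,r}^0,\tau_{k,r}^1$ for each agent $k$;
- a share $z_{\ell k,r}$ for each ordered pair of neighbors $(\ell,k)$.

The key of agent $k$ and its own share are

$$
y_{k,r}\triangleq\big(\tau_{k,r}^{b_r},\ b_r\cdot(x_{\ell,r})_{\ell\in\mathcal D}\big),\qquad
z_{kk,r}\triangleq y_{k,r}\oplus\bigoplus_{\text{neighbors }\ell}z_{\ell k,r}.
$$

The seed of $k$ contains, for every $r$, its pad, its two tags, its own share, and its outgoing shares $z_{k\ell,r}$. We call round $r$ *successful* if $b_r=1$.

---

**Algorithm 1: Lottery protocol**

The first round starts at time $T$. Suppose round $r$ starts at time $s$. Let $t$ be the starting time of the last successful round, with $t=0$ initially.

1. **Encryption.** Agent $k$ forms its ciphertext by adding $x_{k,r}$ to its block of samples from $(t,s]$.
2. **Collection.** At time $s+h-j$, each agent at depth $j\ge1$ sends its parent the ciphertexts of its subtree.
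3. **Distribution.** At time $s+h+j$, each agent at depth $j$ sends each child the ciphertexts from outside that child's subtree.
4. **Lottery.** At time $s+2h$, each agent $k$ sends $z_{k\ell,r}$ to each neighbor $\ell$ and reconstructs $y_{k,r}$. If it finds the tag $\tau_{k,r}^0$, the next round starts at time $s+2h+1$. If it finds $\tau_{k,r}^1$, it decrypts all blocks, and the next round starts at time $s+2h+T$.

**Quitting.** An agent *defaults* if it omits a scheduled message or alters the tag part of a share. It *quits*, and never transmits again, once it defaults, misses a scheduled incoming message, or finds an invalid tag. Unscheduled messages are ignored.

**Estimation.** Each agent selects the conditional mean of $w_i^o$.

---

**Lemma 3 (Secrecy).** Suppose all agents other than $k$ follow Algorithm 1. Whatever agent $k$ does:

(a) it learns nothing about the target and the data beyond its own samples and the blocks of successful rounds in which it received every share;

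(b) before defaulting, it learns nothing about $b_r$ until it has every share of round $r$;

(c) if it defaults on a neighbor, that neighbor quits with probability one.

*Proof:* The share $z_{kk,r}$ is masked by the incoming shares. The seed of $k$ is therefore independent of the coins and of the other agents' pads and tags.

Condition on this seed and on all draws other than the incoming shares of $k$. The incoming shares of round $r$ are then uniform subject to having sum $y_{k,r}\oplus z_{kk,r}$, and they enter no other message. A proper subset of them is thus independent noise, and the full set reveals only $y_{k,r}$.

A ciphertext is independent noise until its pad is revealed, and pads are revealed only by keys of successful rounds. Whether a conforming agent transmits is determined by past coins, tags, and the actions of $k$. This proves (a) and (b).

An omitted message is noticed at once. An altered tag is accepted by $\ell$ only if the alteration equals $\tau_{\ell,r}^0\oplus\tau_{\ell,r}^1$. This string is uniform given the information of $k$, which proves (c). ∎

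### C. Best Response

**Lemma 4 (Incentive compatibility).** Let $L\triangleq4N$ and $\kappa_2\triangleq\beta\kappa_0\kappa_1/32$. Algorithm 1 is a PBE if

$$
\frac{2L}{\kappa_0}\le T\le\frac1\mu
\qquad\text{and}\qquad
\kappa_2\,\delta^L\mu^2T\ge c\Delta_F\Big(1-\delta+\frac1T\Big). \tag{3}
$$

*Proof:* We first specify the beliefs. An agent attributes any event that conforming opponents could not have caused to one-time errors by the senders concerned. Such an error drops a message, replaces it by noise, or adds a message of noise. It is independent of the data and seeds, and the erring agent follows Algorithm 1 afterwards.

An agent that has quit believes that some neighbor has also quit. If it defaulted, this follows from Lemma 3(c). If it missed a message or found an invalid tag, then a neighbor has quit or has just defaulted. By Lemma 3(a), no action can bring it further data, so silence is optimal.

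Now take any history at which $k$ has not quit. It believes that nobody has quit. Consider any continuation strategy, and let $\rho\le\infty$ be the time of its first default. The ciphertexts delivered to $k$ do not pass through $k$ on their way. Before $\rho$, the agent therefore observes exactly what it would observe by conforming, and $\rho$ is a stopping time for those observations.

For such a stopping time, let $V(\rho)$ be the expected continuation cost of a fictitious agent that:

- pays only for the scheduled messages before $\rho$;
- receives the blocks of all successful rounds up to and including the round containing $\rho$, each at the end of its round;
- selects conditional means.

By Lemma 3, the actual strategy costs at least $V(\rho)$. Conforming costs $V(\infty)$.

Let $\rho^+$ be the first scheduled transmission of $k$ in the round after the one containing $\rho$, with $\infty^+=\infty$. We claim that $V(\rho^+)\le V(\rho)$.

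Condition on the agent's information when it acts at time $\rho$, in round $r$, and discount to that time. Replacing $\rho$ by $\rho^+$ costs at most $2c\Delta_F$ in messages. It never increases an error covariance.

With probability $1/4$, we have $b_r=0$ and $b_{r+1}=1$. Round $r+1$ then starts at a time $s\ge\rho$ and ends by time $\rho+L$. Also $s-t\ge T$, where $t$ is the start of the last successful round. The other agents' regressors after $t$ are independent of the coins and of the information of $k$.

Apply Lemma 2 with $\mathcal C=\{k\}$. Since $T\le1/\mu$, we have $\varphi\ge\mu^2T$. With a further probability of at least $\beta/2$, the error therefore falls by at least $\kappa_1\mu^2T$ at every time in $[\rho+L,\rho+\kappa_0T]$.

This interval contains $m\ge\kappa_0T/2$ instants. The inequality $\delta^m\le1/(1+m(1-\delta))$ gives

$$
\sum_{j=0}^{m-1}\delta^j\ge\frac1{1-\delta+1/m}\ge\frac{\kappa_0/2}{1-\delta+1/T}.
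$$

By (3), the expected discounted gain is at least

$$
\frac14\cdot\frac\beta2\cdot\kappa_1\mu^2T\,\delta^L\cdot\frac{\kappa_0/2}{1-\delta+1/T}\ge2c\Delta_F .
$$

This proves the claim.

Iterating the map $\rho\mapsto\rho^+$ gives stopping times that tend to infinity. Their costs tend to $V(\infty)$, because message costs are bounded and every error covariance at time $i$ is at most $(\mu+i\mu^2)I$. Hence $V(\infty)\le V(\rho)$. ∎

## V. Performance Analysis and Limiting Behavior

We can now state the main result.

**Theorem 3 (Price of self-interest).** There is a constant $C$, depending only on $M$ and $\beta$, such that for every connected graph, every $c>0$, and every $\delta\ge1-1/N$,

$$
\frac{\Phi(c,\delta)}C-\mu^2\ \le\ \Gamma^{\rm Nash}\ \le\ \Gamma^{\rm PBE}\ \le\ C\big[\Phi(c,\delta)+N\mu^2\big], \tag{4}
$$

$$
\frac{\Phi(c,1)}C-\mu^2\ \le\ \Gamma^{\rm obe}\ \le\ C\big[\Phi(c,1)+N\mu^2\big]. \tag{5}
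$$

For arbitrary $\delta\in(0,1)$, the lower bound in (4) is unchanged, and the upper bound holds with $c$ replaced by $\delta^{-4N}c$.

**Corollary 2 (Threshold for centralized performance).** Fix the network and let $\mu\to0$. Let $c$ and $\delta$ depend on $\mu$, with $\delta$ bounded away from zero. Equilibria with $\Gamma=o(\mu)$ exist if and only if

$$
c\,(1-\delta+\mu)=o(\mu).
$$

Obedient agents attain $\Gamma=o(\mu)$ if and only if $c=o(1)$.

*Proof:* A forest that is not a spanning tree contributes at least $\mu/\sqrt N$ to (1). Thus $\Phi(c,\delta)=o(\mu)$ exactly when $c\to0$ and $(1-\delta)c=o(\mu)$. The factor $\delta^{-4N}$ is bounded. ∎

The next two subsections prove Theorem 3.

### A. Upper Bounds

**Lemma 5 (Performance of Algorithm 1).** For every $F$ and $T$,

$$
\Gamma\le\frac{4M\mu}{\beta\sqrt{n_F}}\,\mathbf 1\{n_F<N\}+M\mu^2(T+6N)+\frac{4c\Delta_F}T. \tag{6}
$$

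*Proof:* Let $k$ belong to the tree $\mathcal D$. By orthogonality,

$$
\mathbb E\|w_{k,i}-w_i^{\rm cen}\|^2=\mathbb E\|w_i^{\mathcal D}-w_i^{\rm cen}\|^2+\mathbb E\|w_{k,i}-w_i^{\mathcal D}\|^2 .
$$

The first term vanishes if $|\mathcal D|=N$. Otherwise it is at most $e(i)\triangleq\mathbb E\|w_i^o-w_i^{\mathcal D}\|^2$, which Lemma 1 bounds.

The sequence $w_i^{\mathcal D}$ is a martingale. Its $j$th increment has mean square $\nu_j=e(j-1)+M\mu^2-e(j)$, so that $\sum_{j\le H}\nu_j\le M\mu+HM\mu^2$.

Let $t(i)$ be the start of the last successful round completed by time $i$, or zero if there is none. It is independent of the data, and agent $k$ knows $w_{t(i)}^{\mathcal D}$. Therefore,

$$
\sum_{i\le H}\mathbb E\|w_{k,i}-w_i^{\mathcal D}\|^2\le\sum_{j\le H}\nu_j\,\mathbb E\big|\{i\ge j:t(i)<j\}\big| .
$$

From any time $j$, a new round starts within $T+2N$ steps. Success then takes two rounds on average, each of length at most $2N$. The last expectation is thus at most $T+6N$, which gives the second term in (6).

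Finally, runs of consecutive rounds start at least $T$ steps apart and contain two rounds on average. An agent sends at most $2\Delta_F$ messages per round. This gives the last term. ∎

For (5), take a minimizing forest and $T=1+\lfloor\sqrt{c\Delta_F}/\mu\rfloor$.

For (4), take a forest that minimizes (1) at cost $\delta^{-L}c$, and set

$$
B=\frac{c\Delta_F}{\kappa_2\delta^L},\qquad
T=\left\lceil\frac{2L}{\kappa_0}+\frac{2(1-\delta)B}{\mu^2}+\frac{\sqrt{2B}}\mu\right\rceil. \tag{7}
$$

Then $\mu^2T\ge B(1-\delta+1/T)$. Moreover, both $\mu^2T$ and the right side of (6) are at most $C[\Phi(\delta^{-L}c,\delta)+N\mu^2]$.

If $T\le1/\mu$, Lemma 4 shows that Algorithm 1 is a PBE. If $T>1/\mu$, we use permanent silence, which is a PBE with $\Gamma\le4M\mu/\beta\le C\mu^2T$. Finally, $\delta\ge1-1/N$ implies $\delta^{-4N}\le256$. This proves the upper bounds.

### B. Lower Bounds

We show that any accurate protocol forces the graph to contain a suitable forest. The first step is that small groups must hear from the outside often. Define $\kappa_3\triangleq\beta\kappa_1/(32M)$.

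**Lemma 6 (Cost of isolation).** Consider any protocol. Let $k\in\mathcal C$, $|\mathcal C|\le N/2$, and $1\le W\le i$. Suppose that the probability of a message entering $\mathcal C$ during $(i-W,i]$ is at most $\beta/8$. Then

$$
\mathbb E\|w_{k,i}-w_i^{\rm cen}\|^2\ge\kappa_3\varphi,\qquad
\varphi=\min\big\{\mu^2W,\ \mu/\sqrt{|\mathcal C|}\big\}.
$$

*Proof:* Let $\mathcal I$ contain all samples up to time $i-W$ and the samples of $\mathcal C$ up to time $i$. Let $\mathcal I'$ contain all samples up to time $i$. Let $w'$ be the estimate that $k$ would select if no message entered $\mathcal C$ during the window. It is a function of the seeds and the samples in $\mathcal I$.

Condition on the seeds, all regressors, and the samples in $\mathcal I$. Then $w'$ is fixed, while $w_i^{\rm cen}$ is Gaussian with covariance $P_i(\mathcal I)-P_i(\mathcal I')$. By Lemma 2 with $s=i$, this matrix has an eigenvalue of at least $\kappa_1\varphi/M$ with probability at least $\beta/2$.

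A scalar Gaussian variable lies within half a standard deviation of any given point with probability less than $1/2$. Hence

$$
\|w'-w_i^{\rm cen}\|^2\ge\frac{\kappa_1\varphi}{4M}
$$

with probability at least $\beta/4$. Since $w_{k,i}=w'$ except with probability at most $\beta/8$, the result follows. ∎

**Lemma 7 (Forests of small degree).** Let $n\le N$ and $D\ge3$ be integers. Suppose that for every vertex set $S$, at most $(D-2)|S|$ components of $G-S$ have fewer than $n$ vertices. Then $G$ has a spanning forest with $n_F\ge n$ and $\Delta_F\le2D$.

*Proof:* See Appendix C. ∎

Now take any protocol with $\Gamma<\infty$. Define its largest transmission rate by

$$
\lambda\triangleq\max_k\limsup_{H\to\infty}\frac1H\sum_{i\le H}\mathbb E\,a_k(i),
$$

so that $c\lambda\le\Gamma$. Let $W$ be the least integer with $\kappa_3\mu^2W>2\Gamma$. Let $n$ be the least positive integer such that $n>N/2$ or $\kappa_3\mu/\sqrt n\le2\Gamma$.

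If $n=1$, the forest without edges gives $\Phi\le\mu\le C\Gamma$. Assume therefore that $n\ge2$.

For every nonempty $\mathcal C$ with $|\mathcal C|<n$, the bound in Lemma 6 exceeds $2\Gamma$. We claim that the time-averaged expected number of messages entering such a set has lower limit at least $\beta/(16W)$. Otherwise, along a sequence of horizons, the average probability of an entry during a window of length $W$ would be below $\beta/16$. By Markov's inequality, Lemma 6 would then apply to asymptotically at least half of all times. The excess cost would exceed $\Gamma$, a contradiction.

Put $\gamma=16W\lambda/\beta$. Summing the claim over all single agents gives $\gamma\ge1$.

Every message entering a component of $G-S$ is sent from $S$. Hence at most $\gamma|S|$ such components have fewer than $n$ vertices. Lemma 7 with $D=\lceil\gamma\rceil+2$ gives a forest with $n_F\ge n$ and $\Delta_F\le8\gamma$. Since $\mu^2W\le C(\Gamma+\mu^2)$, we obtain

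$$
\mu^2c\Delta_F\le C(\Gamma+\mu^2)\,c\lambda. \tag{8}
$$

We now bound the three terms in (1) for this forest.

- If $n_F<N$, then $n\le n_F\le N/2$. The definition of $n$ gives $\mu/\sqrt{n_F}\le2\Gamma/\kappa_3$.
- Using $c\lambda\le\Gamma$ in (8) gives $\mu\sqrt{c\Delta_F}\le C(\Gamma+\mu^2)$.
- In a Nash equilibrium, Theorem 1 gives $c\lambda\le M\mu^2/(1-\delta)$. Then (8) yields $(1-\delta)c\Delta_F\le C(\Gamma+\mu^2)$.

The first two estimates prove the lower bound in (5), and all three prove the lower bound in (4). This completes the proof of Theorem 3. ∎

### C. Random Pairing

Suppose now, as in [1], that an edge can be used only when its endpoints are paired. The pairings are i.i.d. over time and independent of all other variables. Each agent observes its own pairing, and each edge is paired with probability at least $p>0$.

**Theorem 4 (Random pairing).** The bounds of Theorem 3 on $\Gamma^{\rm Nash}$ and $\Gamma^{\rm obe}$ hold under random pairing for $\delta\ge1-p/N$, with $N\mu^2$ replaced by $N\mu^2/p$. For arbitrary $\delta$, they hold with $c$ replaced by $\delta^{-\lceil20N/p\rceil}c$ in the upper bound on $\Gamma^{\rm Nash}$. In particular, Corollary 2 remains valid for Nash equilibria.

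*Proof:* See Appendix D. ∎

## VI. Illustrative Examples

For a fixed network and a fixed $\delta$, Corollary 2 and Theorem 2 separate three scales of communication cost.

| Class of protocols | Centralized performance as $\mu\to0$ |
|---|---|
| Obedient | if and only if $c=o(1)$ |
| All equilibria | if and only if $c=o(\mu)$ |
| Record-based equilibria | only if $c=O(\mu^2)$ |

To see the effect of topology, write $f(\Delta)=\mu\sqrt{c\Delta}+(1-\delta)c\Delta$.

- If $G$ has a Hamiltonian path, then $\Phi$ is within a factor of two of $\min\{\mu,f(1)\}$. A line and a complete graph thus have the same $\Phi$ up to this factor.
- If $G$ is a star, then $\Phi=\min\{\mu,f(N-1)\}$. The hub must serve all leaves from the single budget allowed by Theorem 1.
- If $G$ consists of $m\ge2$ paths of $n$ agents, each joined at one end to a hub, then $\Phi$ is of order $\min\{f(m),\ \mu/\sqrt n+f(1),\ \mu\}$. The three terms correspond to cooperation across the network, within each path, and not at all.

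## VII. Conclusion

We characterized, up to constants, the best steady-state performance of fully rational agents over an adaptive network. The drift of the target limits what each agent will spend, and spanning forests of small degree determine what that spending achieves.

The construction uses correlated seeds and messages of unrestricted length, and it protects against unilateral deviations only. Falsifying data is unprofitable under it, but not strictly costly. Under random pairing we established Nash equilibrium and not sequential rationality. Whether the threshold $c=o(\mu)$ can be reached on every graph without correlated seeds remains open.

## Appendix A: Proofs of Lemmas 1 and 2

**A covariance bound.** Suppose the error covariance is at least $\theta I$, and at most $n$ samples are used at the next instant. By the Kalman recursion, the next covariance is at least $\theta'I$, where

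$$
\theta'=\frac{x}{1+nx}\ge x-nx^2,\qquad x=\theta+\mu^2 .
$$

Put $\theta_n=\mu/(4\sqrt n)$, and note that $\theta_n\ge\mu^2$. If $\theta\le\theta_n$, then $nx^2\le\mu^2/4$. Since $\theta'$ increases with $\theta$, we have in all cases

$$
\theta'\ge\min\{\theta,\theta_n\}+\mu^2/2. \tag{9}
$$

**Proof of Lemma 1.** Let $n=|\mathcal D|$. The lower bound follows from (9) and $\sigma_0^2\ge\theta_n$.

For the upper bounds, start from $\psi_0=0$ and run the LMS recursion

$$
\psi_i=\psi_{i-1}+\eta\sum_{k\in\mathcal D}u_{k,i}^{\mathsf T}\big(d_k(i)-u_{k,i}\psi_{i-1}\big),\qquad \eta=\mu/\sqrt n .
$$

With $U_i=\sum_{k\in\mathcal D}u_{k,i}^{\mathsf T}u_{k,i}$, we have $0\le\eta U_i\le I$. Hence

$$
\mathbb E(I-\eta U_i)^2\le I-\eta\,\mathbb E U_i\le(1-\beta\mu\sqrt n)I .
$$

Given the regressors, $w_i^o-\psi_i$ is centered Gaussian. Let $\Sigma_i$ be its covariance and $\xi_i=\operatorname{Tr}\Sigma_i$. Then

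$$
\xi_i\le\zeta_i(\xi_{i-1}+M\mu^2)+\mu^2,\qquad
\zeta_i=\frac{\operatorname{Tr}[(I-\eta U_i)^2(\Sigma_{i-1}+\mu^2I)]}{\operatorname{Tr}(\Sigma_{i-1}+\mu^2I)}\in[0,1].
$$

Given the earlier regressors, $\zeta_i^2\le\zeta_i$ has mean at most $1-\beta\mu\sqrt n$. Therefore,

$$
(\mathbb E\xi_i^2)^{1/2}\le\big(1-\tfrac12\beta\mu\sqrt n\big)(\mathbb E\xi_{i-1}^2)^{1/2}+2M\mu^2 .
$$

The upper limit of the left side is at most $4M\mu/(\beta\sqrt n)$, and the conditional mean does at least as well as LMS.

For $n=1$ this bound holds at all times, since $\xi_0=M\mu$. The Gaussian fourth-moment formula then gives $\mathbb E\|w_i^o-\psi_{i-1}\|^4\le3\,\mathbb E(\xi_{i-1}+M\mu^2)^2\le C\mu^2$. ∎

**Proof of Lemma 2.** Apply (9) with $n=|\mathcal D|$ from time 0, and with $n=|\mathcal C|$ from time $t$. This gives

$$
P_i(\mathcal I)\ge\theta I,\qquad \theta=\tfrac14\max\big\{\varphi,\ \mu/\sqrt{|\mathcal D|}\big\}.
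$$

Let $W=\lceil\kappa_0\varphi/\mu^2\rceil\le s-t$. The sums below run over the $m\ge W|\mathcal D|/2$ samples taken by $\mathcal D\setminus\mathcal C$ during $(s-W,s]$.

Fix a unit vector $e$. The average of $(u_{\ell,j}e)^2$ over these samples lies in $[0,1]$ and has mean at least $\beta$. It is therefore at least $\beta/2$ with probability at least $\beta/2$. This is the required event. On it, the vector $g=\sum u_{\ell,j}^{\mathsf T}u_{\ell,j}e$ satisfies $\|g\|\ge e^{\mathsf T}g\ge\beta m/2$.

Condition on all regressors, so that the remaining variables are jointly Gaussian. Write

$$
Y\triangleq\sum(u_{\ell,j}e)\,d_\ell(j)=X+Z+V,
$$

where

$$
X=g^{\mathsf T}w_i^o,\qquad Z=\sum(u_{\ell,j}e)\,u_{\ell,j}(w_j^o-w_i^o),\qquad V=\sum(u_{\ell,j}e)\,v_\ell(j).
$$

The variable $V$ is independent of the target and of the samples in $\mathcal I$. Its variance is $e^{\mathsf T}g\le\|g\|$.

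For each sample in the sum, $\mu^2(i-j)\le2\kappa_0\varphi\le\beta^2\theta/16$. The standard deviation of $Z$ is thus at most $m\beta\sqrt\theta/4\le\|g\|\sqrt\theta/2$. Gaussian conditioning cannot increase it.

Let $x=\operatorname{Var}(X\mid\mathcal I)\ge\theta\|g\|^2$. Then $\operatorname{Var}(Z\mid\mathcal I)\le x/4$, and so

$$
\operatorname{Cov}(X,Y\mid\mathcal I)\ge x/2,\qquad \operatorname{Var}(Y\mid\mathcal I)\le9x/4+\|g\| .
$$

The variable $Y$ is known from $\mathcal I'$. Considering the direction $g/\|g\|$, we obtain

$$
\operatorname{Tr}[P_i(\mathcal I)-P_i(\mathcal I')]
\ge\frac{x^2}{\|g\|^2(9x+4\|g\|)}
\ge\frac{\theta^2\|g\|}{9\theta\|g\|+4}
\ge\frac{\min\{\theta,\theta^2\|g\|\}}{13}.
$$

Finally, $\theta\ge\varphi/4$ and $\theta^2\|g\|\ge\beta\mu^2W/64\ge\beta\kappa_0\varphi/64$. ∎

## Appendix B: Proof of Theorem 2

Let $\mathbb E_i$ denote expectation given the public signals up to time $i$. In equilibrium, these signals determine the pattern of transmissions up to time $i$, and all estimates are conditional means. Put

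$$
e_k(i)=\mathbb E_i\|w_i^o-w_{k,i}\|^2,\qquad f(i)=\sum_ke_k(i).
$$

By independence, conditioning also on later public signals does not change $e_k(i)$. Since an agent can keep its estimate,

$$
e_k(j)\le e_k(j-1)+M\mu^2. \tag{10}
$$

We next show that, if no message is sent at time $j$, then

$$
e_k(j)\ge e_k(j-1)-C\mu^2. \tag{11}
$$

Condition on the public signals. Realize $d_k(j)$ as the endpoint of $Y_\alpha=\alpha\,u_{k,j}w_j^o+B_\alpha$, $0\le\alpha\le1$, where $B$ is an independent Brownian motion. Let $m_\alpha$ and $\Pi_\alpha$ be the mean and covariance of $w_j^o$ given the agent's past, $u_{k,j}$, and this path up to $\alpha$.

The filtering equation [14, Ch. 8] states that $dm_\alpha=\Pi_\alpha u_{k,j}^{\mathsf T}\,d\bar B_\alpha$ for a Brownian motion $\bar B$. The new sample therefore reduces the mean-square error by at most

$$
\int_0^1\mathbb E(\operatorname{Tr}\Pi_\alpha)^2\,d\alpha\le\mathbb E\|w_j^o-\psi_{j-1}\|^4\le C\mu^2 .
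$$

Here we used the optimality of the conditional mean, Jensen's inequality, and Lemma 1. This proves (11).

Suppose that agent $k$ transmits at time $i$. It could instead fall silent, still read the messages of time $i$, and keep $w_{k,i}$ forever. Let $s$ be an independent random integer with $\operatorname{Prob}\{s=j\}=(1-\delta)\delta^{j-1}$ for $j\ge1$. Since this deviation is not profitable,

$$
\mathbb E_i\,e_k(i+s)\le e_k(i)+\frac{M\mu^2}{1-\delta}-(1-\delta)c .
$$

Let $i'$ be the last time in $[i,i+s]$ at which some agent transmits. Apply (10) to the other agents, and (11) between $i'$ and $i+s$. We get

$$
\mathbb E_i f(i')\le f(i)-\epsilon,\qquad \epsilon=(1-\delta)c-\frac{CN\mu^2}{1-\delta}>0. \tag{12}
$$

Suppose messages are sent with positive probability. Let $f_*$ be the infimum over $i$ of the essential infimum of $f(i)$ on the event that someone transmits at time $i$. Then $0\le f_*<\infty$ and $f(i')\ge f_*$ almost surely. By (12), $f(i)\ge f_*+\epsilon$ on each of these events. This contradicts the definition of $f_*$. ∎

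## Appendix C: Proof of Lemma 7

Let $\omega(\cdot)$ count connected components. We use the following theorem of Win [11], in the form with vertex-dependent bounds [12].

> Let $G'$ be connected, and let $f(v)\ge2$ be integers. If $\omega(G'-S)\le2+\sum_{v\in S}(f(v)-2)$ for every vertex set $S$, then $G'$ has a spanning tree in which each $v$ has degree at most $f(v)$.

Call a subtree of $G$ *good* if it has at least $n$ vertices and maximum degree at most $D$. Take a maximal family of disjoint good subtrees, and let $U$ be the set of their vertices.

If $U$ is nonempty, form $G'$ by adding to $G$ a vertex $o$ adjacent to all of $U$. Otherwise let $G'=G$. Set $f(o)=N+2$, and $f=D$ on all other vertices.

Suppose that the hypothesis of the theorem fails. Choose $S$ to maximize

$$
\omega(G'-S)-\sum_{v\in S}(f(v)-2).
$$

The maximum exceeds 2, so $o\notin S$. Thus more than $(D-2)|S|$ components $K$ of $G'-S$ do not contain $o$. Each of them avoids $U$ and is a component of $G-S$.

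By the choice of $S$, we have $\omega(K-S')\le1+(D-2)|S'|$ for every $S'\subseteq K$. The theorem gives $K$ a spanning tree of maximum degree at most $D$. Since our family is maximal, $K$ has fewer than $n$ vertices. This contradicts the hypothesis of the lemma.

Hence $G'$ has a spanning tree with degrees bounded by $f$. The set $U$ is nonempty, since otherwise this tree would be good. Delete $o$ from the tree and add the edges of the good subtrees. The result spans $G$ and has maximum degree at most $2D$. Each of its components contains a good subtree. Taking a spanning tree of each component gives $F$. ∎

## Appendix D: Proof of Theorem 4

The proofs of Theorem 1 and Lemma 6 are unchanged when the pairings are treated like the seeds. The lower bounds follow as before. For the upper bounds, we keep the keys and shares of Algorithm 1 and replace its timetable by a token.

**Timetable.** In each round, the token makes two depth-first tours of the tree. Each move is one message. An agent closes and encrypts its block when it first moves the token in the round. Upward moves of the first tour perform the collection, and downward moves of the second tour perform the distribution.

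After each upward move of the second tour, the two endpoints simultaneously swap their shares. Each move or swap is a *step*, and it takes place at the first pairing of its edge after the preceding step. The root waits $T$ additional instants at the outset and after each successful round.

A round has at most $5N$ steps, each with mean waiting time at most $1/p$. Every agent sends at most $3\Delta_F$ messages per round. It receives its last share at the instant it sends its last message of the round. Parts (a) and (b) of Lemma 3 hold with the same proof, so no agent knows the current coin when it transmits.

**Enforcing the timetable.** For every agent $k$, step, and time, the seeds contain an independent uniform *stamp* known to all agents except $k$. Every scheduled message to $k$ carries the stamp for that step and time.

When $k$ moves the token, it reports the time of the preceding step and presents the corresponding stamp. The very first move needs no stamp. The receiver accepts the move only if the stamp is correct and the current time is the prescribed one. It can check the latter from its own pairings and the last coin. Other messages are ignored, and an agent quits after a missed swap or an invalid tag.

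Stamps are guessed with probability zero. The deviations of agent $k$ therefore have the following effects.

- If it fails to make a valid move on time, the token is lost.
- If it omits a share or alters its tag, the partner quits and never swaps with it again.
- If it issues a false stamp that a third agent must check, the token is lost at the next move.

Call these deviations defaults. After a default, the agent obtains no key beyond the current round. All other deviations leave both the timetable and what the agent learns unchanged.

**Incentives.** We repeat the comparison of $V(\rho)$ and $V(\rho^+)$ from Lemma 4, now with $L=\lceil20N/p\rceil$. The additional messages cost at most $3c\Delta_F$.

Given $b_r=0$ and $b_{r+1}=1$, round $r+1$ ends by time $\rho+L$ with probability at least $1/2$, by Markov's inequality. Let $t$ be the end of the last successful round, or zero if there is none, and let $s$ be the end of round $r$. Then $s\ge\max\{\rho,t+T\}$. Earlier keys disclose no sample later than $t$, and the new key discloses all remaining samples up to $s$.

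After conditioning on the pairings, Lemma 2 applies as before. The protocol is therefore a Nash equilibrium whenever (3) holds with the new $L$ and with $\kappa_2/3$ in place of $\kappa_2$.

**Performance.** The proof of Lemma 5 applies with $T+6N$ replaced by $T+15N/p$, and $4c\Delta_F/T$ replaced by $6c\Delta_F/T$. Choosing $T$ as in Sec. V-A gives the upper bounds. Finally, $\delta\ge1-p/N$ implies $\delta^{-L}\le4^{21}$. ∎

## References

[1] C.-K. Yu, M. van der Schaar, and A. H. Sayed, "Information-sharing over adaptive networks with self-interested agents," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 1, 2015; arXiv:1412.1468.

[2] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, 2014.

[3] J. Xu, Y. Song, and M. van der Schaar, "Information sharing in networks of strategic agents," arXiv:1309.1815.

[4] E. V. Belmega, L. Sankar, and H. V. Poor, "Enabling data exchange in interactive state estimation under privacy constraints," arXiv:1411.2498.

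[5] K. Ntemos, G. Pikramenos, and N. Kalouptsidis, "Dynamic information sharing and punishment strategies," arXiv:2103.14979.

[6] D. Rosenberg, E. Solan, and N. Vieille, "Strategic information exchange," arXiv:1007.4427.

[7] J. Y. Halpern and V. Teague, "Rational secret sharing and multiparty computation," in *Proc. ACM STOC*, 2004.

[8] S. D. Gordon and J. Katz, "Rational secret sharing, revisited," in *Proc. Security and Cryptography for Networks*, 2006.

[9] H. C. Li *et al.*, "BAR gossip," in *Proc. USENIX OSDI*, 2006.

[10] M. Kandori, "Social norms and community enforcement," *Rev. Econ. Stud.*, vol. 59, 1992.

[11] S. Win, "On a connection between the existence of $k$-trees and the toughness of a graph," *Graphs Combin.*, vol. 5, 1989.

[12] M. N. Ellingham, Y. Nam, and H.-J. Voss, "Connected $(g,f)$-factors," *J. Graph Theory*, vol. 39, 2002.

[13] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

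[14] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.
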